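# The Euclidean mixed condition number of a linear functional of a least squares solution: explicit bounds and a dichotomy for sparse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $x$ solve a full rank least squares problem with $m$ equations and componentwise perturbed data. Baboulin and Gratton expressed the condition number of $L^Tx\in\mathbb R^k$ as a subordinate matrix norm. For the Euclidean norm on the solution they deduced an upper bound, which can be too large by a factor $\sqrt k$. We give a sequence of explicit upper bounds, the $q$th of which loses at most $\sqrt{\pi/2}\,k^{1/(2q)}$. When the sparsity graph of the problem, including $L$, has treewidth $\tau$, we compute the condition number within a factor $1+\varepsilon$ in $m(2\tau/\varepsilon)^{O(\tau)}$ exact operations. This holds for every $p$-norm and for the componentwise norm, whatever the conditioning. For $L=I$ and the Euclidean norm we obtain a dichotomy, assuming $\mathrm P\ne\mathrm{NP}$. On a class of sparsity graphs closed under topological minors, the infimum of the factors achievable in polynomial time is $1$ if the treewidth is bounded, and $\sqrt{\pi/2}$ otherwise. Exact evaluation is NP-hard even for trees.

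**Keywords:** linear least squares, mixed condition number, componentwise perturbations, dual norm, sparse matrices, treewidth.

**AMS Subject Classification:** 65F35, 65F50, 68Q17.

## 1. Introduction.

A condition number is the largest first-order change of a solution per unit change of the data. For sparse or badly scaled data, it is natural to compare the perturbation of each entry with the entry itself. The condition number is then called mixed if the solution is measured normwise, and componentwise if the solution is also measured entry by entry.

For the full rank linear least squares problem (LLSP) $\min_x\|Ax-b\|_2$ with $A\in\mathbb R^{m\times n}$, such condition numbers were computed by Cucker, Diao and Wei [9]. Baboulin and Gratton [5, Theorem 3] treated a linear functional $L^Tx\in\mathbb R^k$ and expressed its condition number as a subordinate norm of an explicit matrix. This gives closed formulas $K_\infty$ and $K_c$ for the infinity norm and the componentwise norm. For the Euclidean norm they obtained
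$$K_2\le\sqrt k\,K_\infty. \tag{1}$$
The same estimate was later used for constrained, total and indefinite least squares [12, 13, 14]. It can lose the whole factor $\sqrt k$: for $A=L=I$ and $b=e_1$ we have $K_2=K_\infty=2$.

More is known about the underlying $(\infty,2)$ norm of a general matrix. It is NP-hard to compute [26]. A semidefinite program approximates it within $\sqrt{\pi/2}$, as shown by Nesterov [24] and, in terms of diagonal weights, by Tropp [27]. Briët, Regev and Saket [6] proved that every smaller constant is NP-hard to achieve. Approximation schemes exist when $k$ is small, and their limits are studied in [10, 11]. For sparse matrices, a classical result is that $\|A^{-1}\|_\infty$ can be computed in linear time when $A$ is tridiagonal [19].

We first replace (1), for all data, by explicit bounds that lose at most $\sqrt{\pi/2}\,k^{1/(2q)}$ after $q$ steps (Theorem 3). The limiting constant is that of [24, 27]. Our contribution here is a recurrence with this rate, which needs neither an optimization solver nor Kronecker products.

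Our main result goes below $\sqrt{\pi/2}$ for sparse problems. If the graph of $A$ and $L$ has bounded treewidth, as for banded $A$ and $L=I$, then $K_2$, $K_\infty$ and $K_c$ can be computed to any fixed relative accuracy in $O(m)$ operations (Theorem 4). Neither $k$ nor the conditioning is restricted, although the matrix of [5] can have order $mk$ nonzero entries. We know of no earlier guarantee of this kind for $K_2$.

Finally, for $L=I$ and classes of graphs closed under topological minors, we show that only bounded treewidth permits a constant below $\sqrt{\pi/2}$ in polynomial time, unless $\mathrm P=\mathrm{NP}$ (Theorem 5).

An *operation* means an exact arithmetic operation, a comparison or a scalar power. *Polynomial time* refers to rational input and the bit model.

## 2. Approximating a subordinate norm through its dual form.

### 2.1. Preliminary results.

Let $M\in\mathbb R^{k\times N}$ have columns $z_1,\dots,z_N$. For $1\le p\le\infty$, with conjugate exponent $p^*$, we have
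$$\|M\|_{\infty,p}=\|M^T\|_{p^*,1}=\max\{u^TM\sigma:\ \|u\|_{p^*}\le1,\ \sigma\in\{\pm1\}^N\}. \tag{2}$$
For a standard Gaussian vector $g\in\mathbb R^k$, put
$$\gamma_k=\sqrt{\frac{\pi}{2k}}\;\mathbb E\|g\|_2=\sqrt{\frac\pi k}\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}<\sqrt{\frac\pi2}.$$
The following lemma is the classical little Grothendieck inequality in dimension $k$.

**Lemma 1.** *For every positive semidefinite $X\in\mathbb R^{k\times k}$,*
$$\sum_i(z_i^TXz_i)^{1/2}\le\gamma_k\|M\|_{\infty,2}(\operatorname{tr}X)^{1/2}.$$

*Proof:* The left side equals $\sqrt{\pi/2}\;\mathbb E\|M^TX^{1/2}g\|_1$. This is at most $\sqrt{\pi/2}\,\|M\|_{\infty,2}\,\mathbb E(\sum_j\lambda_jg_j^2)^{1/2}$, where the $\lambda_j$ are the eigenvalues of $X$. The last expectation is concave and symmetric in the $\lambda_j$. For a given trace, it is therefore largest when they are equal. ∎

We also use two published results.

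* **The Lieb–Thirring inequality** (see [3]). For positive semidefinite $E,H$ and $q\ge1$, we have $\operatorname{tr}(E^{1/2}HE^{1/2})^q\le\operatorname{tr}(E^qH^q)$.
* **Barycentric spanners** [4]. A finite set $\mathcal X\subset\mathbb R^\rho$ contains a basis of its span in which every element of $\mathcal X$ has coordinates in $[-2,2]$. Such a basis can be found in $|\mathcal X|\operatorname{poly}(\rho)$ operations.

### 2.2. Bounds obtained by reweighting.

In this subsection $M\neq0$, and its zero columns are discarded. For positive weights $\omega_i$ of sum $1$, let $T(\omega)=\sum_iz_iz_i^T/\omega_i$. Start from uniform weights $\omega^{(0)}$, write $T_q=T(\omega^{(q)})$, and define for $q\ge1$
$$\omega_i^{(q)}\ \propto\ \Big((\omega_i^{(q-1)})^{q-1}\;z_i^T\,T_{q-1}^{\,q-1}\,z_i\Big)^{1/(q+1)},\qquad U_q=\big(\operatorname{tr}T_q^{\,q}\big)^{1/(2q)}. \tag{3}$$
Here $T_0^{\,0}=I_k$, and the weights are normalized to have sum $1$. They stay positive because each $z_i$ lies in the range of $T_{q-1}$. For example, $U_1=\sum_i\|z_i\|_2$.

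The update is in the spirit of the Lewis weight iteration [8] and of the scaling method of [22], which rests on the Golden–Thompson inequality. General solvers for positive semidefinite programs also use multiplicative updates [2]. In (3) the exponent grows by one at each step, which makes the analysis telescope.

**Theorem 1.** *For every $q\ge1$,*
$$\|M\|_{\infty,2}\le U_q\le\gamma_k\,k^{1/(2q)}\,\|M\|_{\infty,2}.$$

*Proof:* For a unit vector $u$, the Cauchy–Schwarz inequality gives $\|M^Tu\|_1^2\le u^TT_qu\le U_q^2$. This proves the first inequality.

For the second, write $\omega=\omega^{(q-1)}$, $T=T_{q-1}$, $B=M\operatorname{diag}(\omega)^{-1/2}$ and $H=B^TB$. Since $T=BB^T$, we have
$$\ell_i:=(H^q)_{ii}=z_i^TT^{q-1}z_i/\omega_i .$$
Put $a_i=(\omega_i^q\ell_i)^{1/(q+1)}$ and $s=\sum_ia_i$, so that $\omega_i^{(q)}=a_i/s$.

With $E=\operatorname{diag}(\omega_i/\omega^{(q)}_i)$, the matrix $T_q=BEB^T$ has the same nonzero eigenvalues as $E^{1/2}HE^{1/2}$. The Lieb–Thirring inequality yields
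$$\operatorname{tr}T_q^{\,q}\le\sum_i\frac{\omega_i^q\ell_i}{(a_i/s)^q}=s^{q+1}.$$
Since $2/(q+1)\le1$, Jensen's inequality gives
$$s=\sum_i\omega_i\Big(\frac{\ell_i}{\omega_i}\Big)^{1/(q+1)}\le\Big(\sum_i\sqrt{\omega_i\ell_i}\Big)^{2/(q+1)}.$$
Applying Lemma 1 with $X=T^{q-1}$, we obtain
$$\operatorname{tr}T_q^{\,q}\le\gamma_k^2\,\|M\|_{\infty,2}^2\,\operatorname{tr}T_{q-1}^{\,q-1}.$$
The result follows by induction from $\operatorname{tr}T_0^{\,0}=k$. ∎

### 2.3. Matrices with a low rank hierarchy.

Consider the disjoint union of the row indices and the column indices of $M$. For a subset $t$, let $u_t$ and $\sigma_t$ be the restrictions of $u\in\mathbb R^k$ and $\sigma\in\mathbb R^N$ to $t$. Let $M_{tt'}$ be the submatrix with rows in $t$ and columns in $t'$. The next definition is a version of hierarchical semiseparability [7].

**Definition 1.** A *hierarchy of rank $\rho$ and size $s$* for $M$ is a sequence $\mathcal P_0,\dots,\mathcal P_H$ of partitions of the indices, with empty blocks allowed. Each block $t$ carries linear maps $u_t\mapsto\psi_t(u_t)$ and $\sigma_t\mapsto\varphi_t(\sigma_t)$ into $\mathbb R^\rho$, whose values we call *features*. We require the following.

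* **(H1)** Each block of $\mathcal P_0$ has at most one index, and $\mathcal P_H$ has one block. The partition $\mathcal P_h$ arises from $\mathcal P_{h-1}$ by merging disjoint pairs of blocks, and $|\mathcal P_h|\le s(15/16)^h$. An unmerged block is regarded as merged with a fictitious empty block.
* **(H2)** For distinct $t,t'\in\mathcal P_h$, the number $u_t^TM_{tt'}\sigma_{t'}$ depends only on $\psi_t(u_t)$ and $\varphi_{t'}(\sigma_{t'})$.
* **(H3)** If $t$ is obtained by merging $t_1$ and $t_2$, then the features on $t$ and the numbers $u_{t_1}^TM_{t_1t_2}\sigma_{t_2}$ and $u_{t_2}^TM_{t_2t_1}\sigma_{t_1}$ can be computed from the features on $t_1,t_2$ in $O(\rho^2)$ operations.

We maximize the bilinear form (2) by dynamic programming with trimmed lists, an idea that goes back to [20]. The lists are trimmed in adapted coordinates, as for geometric coresets [1]. The point of the proof is that all the blocks of one level can be trimmed with a total error independent of their number.

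**Theorem 2.** *Let $1\le p\le\infty$ and $0<\varepsilon\le1$. Given a hierarchy of rank $\rho\geq 1$ and size $s$ for $M$, one can compute in $s(2\rho/\varepsilon)^{O(\rho)}$ operations a number $\widehat K$ and a sign vector $\sigma$ such that*
$$\widehat K\le\|M\sigma\|_p\le\|M\|_{\infty,p}\le(1+\varepsilon)\widehat K .$$

*Proof:* Put $K=\|M\|_{\infty,p}$ and $\eta_h=\varepsilon/(20h^2)$. For each block $t$ we build a list $\mathcal L_t$ of pairs $(u_t,\sigma_t)$, where $\|u_t\|_{p^*}\le1$ and $\sigma_t$ is a sign vector. For each pair we store only its features, its value $\theta_t=u_t^TM_{tt}\sigma_t$, and a record of how it was formed.

*Construction.* At level $0$ we list all pairs with entries $\pm1$. An empty block has a single empty pair.

Let $t\in\mathcal P_h$ be obtained by merging $t_1$ and $t_2$. Its *candidates* are the pairs
$$(\alpha u_{t_1}\oplus\beta u_{t_2},\ \sigma_{t_1}\oplus\sigma_{t_2}),\qquad (u_{t_j},\sigma_{t_j})\in\mathcal L_{t_j},$$
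where $\alpha,\beta$ are nonnegative integer multiples of $\eta_h/2$ with $\|(\alpha,\beta)\|_{p^*}\le1$. Their features and values are computed by (H3).

Choose a barycentric spanner for the $\psi_t$-features of the candidates, and another for their $\varphi_t$-features. Each candidate then has at most $2\rho$ coordinates, all in $[-2,2]$. Divide this cube into cells of side $\eta_h/\rho$. The list $\mathcal L_t$ keeps one candidate of largest value from each occupied cell.

Let $(u_t,\sigma_t)$ be a candidate and $(u_t',\sigma_t')$ the pair kept in its cell. The difference of their $\psi_t$-features is a combination of at most $\rho$ features of candidates, with coefficients of modulus at most $\eta_h/\rho$. The same holds for $\varphi_t$. By linearity there are vectors $d_t,\delta_t$ with $\|d_t\|_{p^*}\le\eta_h$ and $\|\delta_t\|_\infty\le\eta_h$ such that
$$\psi_t(u_t'-u_t)=\psi_t(d_t),\qquad\varphi_t(\sigma_t'-\sigma_t)=\varphi_t(\delta_t),\qquad\theta_t'\ge\theta_t. \tag{4}$$

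*Accuracy.* Let $\Theta_h$ be the maximum of $u^TM\sigma$ over
$$u=\bigoplus_{t\in\mathcal P_h}\lambda_tu_t,\qquad\sigma=\bigoplus_{t\in\mathcal P_h}\sigma_t,\qquad(u_t,\sigma_t)\in\mathcal L_t,\quad\lambda\ge0,\quad\|\lambda\|_{p^*}\le1 .$$
By (2), $\Theta_0=K$. We claim that $\Theta_h\ge\Theta_{h-1}-5\eta_hK$.

Take a maximizer at level $h-1$. For each merged pair put $\lambda_t=\|(\lambda_{t_1},\lambda_{t_2})\|_{p^*}$. Round $(\lambda_{t_1},\lambda_{t_2})/\lambda_t$ down to a grid point $(\alpha,\beta)$, taking $(0,0)$ if $\lambda_t=0$. This changes $u$ by at most $\eta_h$ in the $p^*$-norm, so it loses at most $\eta_hK$. We now have a pair $(u,\sigma)$ assembled from candidates of level $h$.

Replace all these candidates simultaneously by the pairs kept in their cells, with the same $\lambda_t$. Call the result $(u',\sigma')$. Write $M=M_{\rm d}+M_{\rm o}$, where $M_{\rm d}$ consists of the blocks $M_{tt}$, $t\in\mathcal P_h$.

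If the rows and columns in each block $t$ are multiplied by a common random sign, independently for different blocks, then the norm of $M$ is unchanged and its average is $M_{\rm d}$. Hence $\|M_{\rm d}\|_{\infty,p}\le K$ and $\|M_{\rm o}\|_{\infty,p}\le2K$.

Since $\lambda\ge0$, (4) gives $u'^TM_{\rm d}\sigma'\ge u^TM_{\rm d}\sigma$. Put $d=\bigoplus\lambda_td_t$ and $\delta=\bigoplus\delta_t$, so that $\|d\|_{p^*}\le\eta_h$ and $\|\delta\|_\infty\le\eta_h$. By (H2) and (4),
$$M_{\rm o}(\sigma'-\sigma)=M_{\rm o}\delta,\qquad (u'-u)^TM_{\rm o}=d^TM_{\rm o}.$$
Therefore
$$u'^TM_{\rm o}\sigma'-u^TM_{\rm o}\sigma=u'^TM_{\rm o}\delta+d^TM_{\rm o}\sigma\ge-4\eta_hK,$$
which proves the claim.

As $5\sum_h\eta_h<\varepsilon/2$, we get $\Theta_H\ge(1-\varepsilon/2)K\ge K/(1+\varepsilon)$. We return the largest value $\widehat K=\Theta_H$ in the final list, and recover its sign vector from the records.

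*Cost.* A list of level $h\geq1$ has at most $(4\rho/\eta_h+1)^{2\rho}$ elements. A block of that level thus costs $(2\rho h^2/\varepsilon)^{O(\rho)}$ operations. The total follows from (H1) and the bound $\sum_h(15/16)^hh^a\le(ca)^a$, valid for $a\ge1$ with an absolute constant $c$. ∎

## 3. Mixed and componentwise condition numbers for an LLSP.

### 3.1. Setting.

Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $b\in\mathbb R^m$ and $L\in\mathbb R^{n\times k}$ with $k\le n$. Put
$$x=A^\dagger b,\qquad r=b-Ax,\qquad C=L^T(A^TA)^{-1},\qquad W=L^TA^\dagger .$$
The derivative of $L^Tx$ maps $(\Delta A,\Delta b)$ to $C\Delta A^Tr+W(\Delta b-\Delta Ax)$. The mixed condition number $K_p(L,A,b)$ is the largest $p$-norm of this vector subject to $|\Delta A|\le|A|$ and $|\Delta b|\le|b|$.

Let $c_j$ and $w_i$ be the columns of $C$ and $W$, and put $v_{ij}=r_ic_j-x_jw_i$. From now on, $M$ is the matrix with columns $a_{ij}v_{ij}$, for $a_{ij}\ne0$, and $b_iw_i$. Up to zero columns, it is the matrix $[VD_A,WD_b]$ of [5]. Writing $\Delta a_{ij}=\sigma_{ij}a_{ij}$ and $\Delta b_i=\sigma_ib_i$ gives the formula of [5, Theorem 3]:
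$$K_p(L,A,b)=\|M\|_{\infty,p}=\|M^T\|_{p^*,1}. \tag{5}$$

The componentwise condition number is $K_c(L,A,b)=K_\infty(LD^{-1},A,b)$, where $D=\operatorname{diag}(L^Tx)$ with zero diagonal entries replaced by $1$. When $r=0$, the definition reduces to
$$K_p(L,A,b)=\max\{\|Wf\|_p:\ |f|\le|A||x|+|b|\}. \tag{6}$$
We write $e$ for a vector of ones.

### 3.2. Explicit bounds for the Euclidean norm.

**Theorem 3.** *For every full rank LLSP with $M\ne0$ and every $q\geq1$, the numbers $U_q$ of (3) satisfy*
$$K_2(L,A,b)\le U_q\le\gamma_k\,k^{1/(2q)}\,K_2(L,A,b).$$
*Given $x,r,C,W$, step $q$ of (3) costs $O(mnk+k^3\log q)$ operations.*

*Proof:* The inequalities follow from Theorem 1 and (5). Denote the weights of the columns of $M$ by $\omega_{ij}$ and $\omega_i$. Put $\Omega_{ij}=a_{ij}^2/\omega_{ij}$ and $\beta_i=b_i^2/\omega_i$, with value $0$ for absent or zero columns. With $\circ$ denoting the entrywise product, we have
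$$T(\omega)=C\operatorname{diag}\big(\Omega^T(r\circ r)\big)C^T+W\operatorname{diag}\big(\Omega(x\circ x)+\beta\big)W^T-Y-Y^T,$$
where $Y=W\operatorname{diag}(r)\,\Omega\operatorname{diag}(x)\,C^T$. For $X=T_{q-1}^{\,q-1}$, which is obtained by repeated squaring,
$$v_{ij}^TXv_{ij}=r_i^2\,c_j^TXc_j-2r_ix_j(W^TXC)_{ij}+x_j^2\,w_i^TXw_i .$$
Since $k\le n\le m$, all these quantities cost $O(mnk)$ operations once $X$ is known. ∎

Thus $O(1+\varepsilon^{-1}\log k)$ steps give the factor $\sqrt{\pi/2}+\varepsilon$. For $k=1000$, the bound (1) can lose a factor above $31$, whereas $U_{10}$ loses less than $1.78$.

**Remark 1.** No choice of weights removes the factor $\gamma_k$, as Grothendieck's classical example shows. Take $A=I_n$ and $b=e$, and let the rows of $L$ be unit vectors that become equidistributed on the sphere as $n\to\infty$. Then $K_2\sim2n/(\gamma_k\sqrt k)$. On the other hand, every $\omega$ satisfies
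$$\|T(\omega)\|_2\ge\operatorname{tr}T(\omega)/k\ge(2n)^2/k.$$
The semidefinite bound of [24, 27] equals $\inf_\omega\|T(\omega)\|_2^{1/2}$, so it also loses $\gamma_k$ in the limit. For $k=2$ this happens on problems of treewidth $2$, to which the following results apply.

### 3.3. Construction of a hierarchy for a sparse problem.

The *graph* of a matrix has a vertex for each row, a vertex for each column, and an edge for each nonzero entry. A *tree decomposition* of a graph attaches a set of vertices, called a bag, to each node of a tree. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the *treewidth* is the least possible width [15].

Let $\tau\ge1$ be the treewidth of the graph of $\begin{bmatrix}A\\L^T\end{bmatrix}$. The matrices $A$ and $L$ are given by their nonzero entries.

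For $L=I$, $\tau$ is the treewidth of the graph of $A$. If moreover the nonzeros of each row of $A$ lie in $\beta$ consecutive columns, then $\tau\le\beta$. Each additional dense row or column of the stacked matrix increases $\tau$ by at most one.

The next proof combines tree clustering [18], multifrontal elimination with delayed pivots [16], and selected inversion [17].

**Proposition 1.** *The vectors $x,r$ and a hierarchy for $M$ of rank $O(\tau)$ and size $O(\tau m)$ can be computed in $2^{O(\tau)}m$ operations.*

*Proof:* Consider the symmetric matrix
$$S_0=\begin{bmatrix}I_m&A&0&0\\A^T&0&L&0\\0&L^T&0&-I_k\\0&0&-I_k&0\end{bmatrix}.$$
It is nonsingular because $A$ has full column rank. For the right-hand side $(f,g,0,0)$, the last block of the solution is $Wf-Cg$. Hence
$$M=Z^TS_0^{-1}B,$$
where $Z$ consists of the last $k$ columns of the identity, and $B$ has the columns $-a_{ij}(x_je_i,r_ie_j,0,0)$ and $(b_ie_i,0,0,0)$.

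Join two distinct indices of $S_0$ when the corresponding entry is nonzero. This gives the graph defining $\tau$, together with $k$ pendant vertices. It has treewidth $\tau$, at most $4m$ vertices and $O(\tau m)$ edges. Each column of $B$ or $Z$ is supported on a vertex or an edge.

The algorithm of [21] finds a tree decomposition of width at most $2\tau+1$ in time $2^{O(\tau)}m$. After removing redundant bags and duplicating others, we may assume that the tree has $O(\tau m)$ nodes and maximum degree at most $3$. We may also assume that each column of $B$ and of $Z$ is assigned to its own node, whose bag contains its support. This places the column and row indices of $M$ on distinct nodes.

*The partitions.* Call an edge of the tree admissible if one of its ends has degree at most $2$. In a tree with $\nu\ge2$ nodes and maximum degree at most $3$, more than $\nu/2$ nodes have degree at most $2$. There are therefore at least $\nu/4$ admissible edges. Each meets at most three other edges, so a maximal matching of admissible edges has at least $\nu/16$ elements. Contracting it keeps all degrees at most $3$.

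Repeating this contraction partitions the nodes into successively larger clusters, and gives $\mathcal P_0,\dots,\mathcal P_H$ satisfying (H1). For a cluster $t$, let $\partial t$ be the set of vertices that occur both in a bag inside $t$ and in a bag outside $t$. At most three tree edges leave $t$, so $|\partial t|\le6\tau+6$.

*The elimination.* We construct nonsingular symmetric matrices
$$S_h=\sum_{t\in\mathcal P_h}S^t .$$
Each $S^t$ is symmetric and supported on an index set $F_t$. This set consists of $\partial t$ and at most $6\tau+6$ private indices, which belong to no other $F_{t'}$ of that level. At level $0$, we let $F_t$ be the bag of $t$ and distribute the entries of $S_0$ among bags containing them.

Let $t\in\mathcal P_h$ be obtained by merging $t_1$ and $t_2$. Put $\widehat F_t=F_{t_1}\cup F_{t_2}$ and $J_t=\widehat F_t\setminus\partial t$. The set $J_t$ is disjoint from $\widehat F_{t'}$ for every other $t'\in\mathcal P_h$.

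By a congruence on $J_t$, reduce the $J_t\times J_t$ block of $S^{t_1}+S^{t_2}$ to $D_t\oplus0$, with $D_t$ nonsingular. Then eliminate with the pivot $D_t$. This gives an invertible matrix $P_t$, acting on $\widehat F_t$ and fixing every vector that vanishes on $J_t$, such that
$$P_t(S^{t_1}+S^{t_2})P_t^T=D_t\oplus S^t .$$
Let $F_t$ be the index set of $S^t$.

The congruence by $P_t$ does not affect the summands of other clusters. Thus $S_{h-1}$ is congruent to $(\bigoplus_tD_t)\oplus S_h$, and $S_h$ is nonsingular. The rows of $S_h$ indexed by $F_t\setminus\partial t$ are supported in the columns $\partial t$. They are linearly independent, so there are at most $|\partial t|$ of them, as required. In particular, $S_H$ is empty.

Forward and back substitution in this factorization, for the right-hand side $(b,0,0,0)$, give $r$ and $x$, and hence $B$.

*The features.* For $f$ supported on $\widehat F_t$, write $P_tf=(Q_tf,R_tf)$ according to the splitting $D_t\oplus S^t$. If $g$ is supported on $\widehat F_{t'}$, the congruence gives
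$$f^TS_{h-1}^{-1}g=(R_tf)^TS_h^{-1}(R_{t'}g)+\begin{cases}(Q_tf)^TD_t^{-1}(Q_tg),&t=t',\\0,&t\ne t'.\end{cases} \tag{7}$$
At level $0$, put $\psi_t=Z_tu_t$ and $\varphi_t=B_t\sigma_t$, where $Z_t,B_t$ are the columns assigned to $t$. At later levels, put
$$\psi_t=R_t(\psi_{t_1}+\psi_{t_2}),\qquad\varphi_t=R_t(\varphi_{t_1}+\varphi_{t_2}).$$
These vectors are supported on $F_t$, so we may take $\rho=12\tau+12$. By (7) and induction,
$$u_t^TM_{tt'}\sigma_{t'}=\psi_t^TS_h^{-1}\varphi_{t'}\qquad\text{for distinct }t,t'\in\mathcal P_h. \tag{8}$$
This proves (H2).

By (8), property (H3) only requires the principal block of $S_{h-1}^{-1}$ on each $\widehat F_t$. Formula (7) with $t=t'$ computes it from the principal block of $S_h^{-1}$ on $F_t$. The result contains the principal blocks on $F_{t_1}$ and $F_{t_2}$, so all the required blocks are obtained for $h=H,H-1,\dots,1$.

There are $O(\tau m)$ clusters over all levels, and each costs $O(\tau^3)$ operations. ∎

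### 3.4. Computation of the condition number.

**Theorem 4.** *Let $A$ have full column rank, and let the graph of $\begin{bmatrix}A\\L^T\end{bmatrix}$ have treewidth $\tau$. For $1\le p\le\infty$ and $0<\varepsilon\le1$, a deterministic algorithm computes in*
$$m\,(2\tau/\varepsilon)^{O(\tau)}$$
*operations a number $\widehat K$ such that*
$$\widehat K\le K_p(L,A,b)\le(1+\varepsilon)\widehat K .$$
*It also returns a direction $(\Delta A,\Delta b)$, with $|\Delta A|=|A|$ and $|\Delta b|=|b|$, along which the derivative of $L^Tx$ has $p$-norm at least $\widehat K$. The same holds for $K_c(L,A,b)$, with the componentwise norm.*

*For $p=2$, fixed $\tau$ and rational input, the running time in the bit model is polynomial in the input length and $1/\varepsilon$.*

*Proof:* The statements for $K_p$ follow from (5), Proposition 1 and Theorem 2. For $K_c$, we first compute $x$ and then replace $L$ by $LD^{-1}$, which has the same graph.

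For $p=2$, all operations are rational. The algorithm makes a fixed number of sweeps through the levels, and for fixed $\tau$ there are $O(\log m)$ levels. Each number stored at one level is obtained from previously stored numbers and grid points by a number of operations that depends only on $\tau$. The spanners serve only to select candidates. Hence the largest bit length grows by a bounded factor per level and remains polynomial. ∎

### 3.5. Optimality for the Euclidean norm.

#### 3.5.1. Exact evaluation.

Unless $\mathrm P=\mathrm{NP}$, the error $\varepsilon$ in the last statement of Theorem 4 cannot be removed, even for $\tau=1$.

**Proposition 2.** *Deciding whether $K_2(I,A,b)^2$ is at least a given rational number is NP-hard, even for consistent problems in which the graph of $A$ is a tree.*

*Proof:* Let $a\in\mathbb Z^n$ have positive even entries. Deciding whether $a^T\sigma=0$ for some sign vector $\sigma$ is the NP-complete Partition problem. Take
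$$A=\begin{bmatrix}I_n\\a^T\end{bmatrix},\qquad b=Ae,\qquad s=a^Te,\qquad\alpha=a^Ta .$$
The graph of $A$ is a tree, $x=e$, $r=0$, and $|A||x|+|b|=2(e,s)$. By (6) and symmetry,
$$K_2=2\max_{\sigma\in\{\pm1\}^n}\|(I+aa^T)^{-1}(\sigma+sa)\|_2.$$
Decomposing along $a$ and its orthogonal complement gives
$$\frac{K_2^2}{4}=\max_\sigma\,\chi(a^T\sigma),\qquad\chi(\xi)=n-\frac{\xi^2}{\alpha}+\frac{(\xi+s\alpha)^2}{\alpha(1+\alpha)^2}.$$
The function $\chi$ is a strictly concave quadratic with its maximum at $s/(2+\alpha)\in(0,1)$. Among even integers, its only maximizer is $0$. Thus $K_2^2\ge4\chi(0)$ if and only if the Partition instance is solvable. ∎

**Remark 2.** For $A=I$ and $b=e$ we have $K_2=2\|L^T\|_{\infty,2}$ and $\tau\le k$. It is proved in [11] that, unless $\mathrm{FPT}=\mathrm W[1]$, this norm has no deterministic approximation scheme with running time $g(k)$ times a polynomial in the input length and $1/\varepsilon$, for any computable $g$. Under the same assumption, the degree of the polynomial in Theorem 4 must therefore depend on $\tau$.

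#### 3.5.2. A dichotomy for classes of sparsity patterns.

To *approximate $K_2$ within a factor $c$* means to compute $U$ with $K_2\le U\le cK_2$. A class of graphs is *closed under topological minors* if it contains a graph whenever one of its members has a subdivision of that graph as a subgraph. Every minor-closed class has this property.

**Theorem 5.** *Let $\mathcal C$ be a class of graphs closed under topological minors. Consider the rational full rank problems for which the graph of $A$ belongs to $\mathcal C$.*

1. *If $\mathcal C$ has bounded treewidth, then $K_2(I,A,b)$ can be approximated within $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*
2. *Otherwise, $K_2(I,A,b)$ can be approximated in polynomial time within every constant larger than $\sqrt{\pi/2}$, and it is NP-hard to approximate within every constant smaller than $\sqrt{\pi/2}$.*

*Proof:* Part 1 follows from Theorem 4. The algorithm in part 2 follows from (5) and the semidefinite bound [24], [27, Remark 3.2].

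We turn to the hardness statement. By [25], every planar graph is a minor of every graph of sufficiently large treewidth. A minor of maximum degree at most $3$ is also a topological minor [15]. Hence $\mathcal C$ contains all planar graphs of maximum degree at most $3$.

By [6, Theorem 1.3] and (2), it is NP-hard to approximate $\|G\|_{\infty,2}$ within any constant below $\sqrt{\pi/2}$. After rounding and scaling, we may take $G\in\mathbb Z^{d\times N}$ nonzero, so that $\|G\|_{\infty,2}\ge1$. We encode $G$ in a planar system, using the standard linear crossover (compare [23]).

First write
$$\begin{bmatrix}I_N&0\\G&I_d\end{bmatrix}=E_\ell\cdots E_1,$$
where $\ell$ is polynomially bounded and each integer matrix $E_j$ differs from the identity in at most one entry, on or next to the diagonal. To do so, note that the left side is a product of at most $Nd$ shears $I+\alpha e_ie_j^T$. Each is conjugate, by at most $N+d$ adjacent transpositions, to a shear with $|i-j|=1$. An adjacent transposition factors as
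$$\begin{bmatrix}0&1\\1&0\end{bmatrix}=\begin{bmatrix}1&0\\0&-1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$

For a positive integer $\Lambda$, let $Ax=b$ be the unit lower triangular system
$$\begin{aligned}
\xi&=e,\\
y_0-(\xi,0)&=(-e,0),\\
y_j-E_jy_{j-1}&=0\qquad(1\le j\le\ell),\\
\zeta-\Lambda\,[0,\ I_d]\,y_\ell&=0,
\end{aligned}$$
with unknowns $\xi\in\mathbb R^N$, $y_j\in\mathbb R^{N+d}$ and $\zeta\in\mathbb R^d$.

Draw the blocks of equations and of unknowns alternately on successive horizontal lines. Place component $i$ at abscissa $i$, except that $\zeta$ and its equations use the abscissas $N+1,\dots,N+d$. All edges are then vertical, apart from at most one edge per strip, which joins neighbouring abscissas. The graph of $A$ is therefore planar with maximum degree at most $3$, and belongs to $\mathcal C$.

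The solution has $\xi=e$ and all other unknowns zero. Hence $|A||x|+|b|$ equals $2$ in the first $2N$ equations and $0$ elsewhere. The vectors $f$ in (6) are thus $(f',f'',0)$ with $f',f''\in[-2,2]^N$. The blocks of $A^{-1}f$ are
$$f',\qquad E_j\cdots E_1(f'+f'',0)\quad(0\le j\le\ell),\qquad\Lambda G(f'+f'').$$
Let $R=2N+4\sum_{j=0}^{\ell}e^T|E_j\cdots E_1|e$. This integer is computable in polynomial time and does not depend on $\Lambda$. It bounds the Euclidean norm of all the blocks but the last, taken together. Consequently
$$4\Lambda\|G\|_{\infty,2}\le K_2(I,A,b)\le4\Lambda\|G\|_{\infty,2}+R .$$
With $\Lambda=\lceil R/\varepsilon\rceil$, an approximation of $K_2$ within $c$ gives an approximation of $\|G\|_{\infty,2}$ within $c(1+\varepsilon)$. For $c<\sqrt{\pi/2}$ and $\varepsilon$ small enough, the latter is NP-hard. ∎

## 4. Conclusion.

For every full rank least squares problem, the loss $\sqrt k$ in the Euclidean bound of Baboulin and Gratton can be reduced to $\gamma_kk^{1/(2q)}$ by $q$ explicit reweighting steps. For problems of bounded treewidth, the mixed and componentwise condition numbers and a nearly worst perturbation can be computed to any fixed relative accuracy in a linear number of operations. For $L=I$, the Euclidean norm and classes closed under topological minors, $1$ and $\sqrt{\pi/2}$ are the only possible approximation thresholds, unless $\mathrm P=\mathrm{NP}$. The constant in the linear operation count grows quickly with the treewidth, and we have not analysed either method in floating point arithmetic.
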